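# Minimal Recurrent Behavioral Memory without Transitivity: Exact Rates and the Sharp Cost of Attaining Them Together

Claude

*Autonomous unpublished manuscript*

## Abstract

How much recurrent memory does imitation require when compatibility of histories is not transitive? Li, Xu, Min, Tian and Du (2026) determine the minimum under transitivity and show that one realization attains it at all steps. We remove that hypothesis. At each step, the minimum always equals the conditional chromatic entropy of the incompatibility graph. The minima of different steps can conflict, and we determine the worst possible conflict. If recording the observations and actions one step at a time costs $L$ bits, then one deterministic realization stays within $L/e+O(\log L)$ bits of the minimum at every step. The constant $1/e$ is optimal, and at horizon $T$ the optimal constant is $(1-1/(T-2))^{T-2}$. On the worst tasks, no realization does appreciably better than compressing its history once, at a random time, even with randomized updates. With binary observations, one bit can suffice at each step separately while every exact realization needs $(1/e-o(1))T$ bits at some step.

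## 1 Introduction

A minimal-memory theorem for imitation has to answer three questions: *How little memory suffices at a given step? Can one recurrent policy meet these requirements at all steps? If it cannot, how close can it come?*

Suppose a robot is shown a table and then a pointer into it. Later it is shown a second table and a second pointer. Both indicated entries name the slot in which the expert will finally place an object. The robot may ignore the first table, because the second will supply the answer. Having used the first table, it may ignore the second. It cannot ignore both. **Forgetting at one step can use up the opportunity to forget at another.**

Li et al. (2026) call two histories compatible when the expert responds to them identically along every continuation reachable from both. Their main theorem assumes that compatibility is transitive at every step. Its classes then give the minimal conditional entropy of the memory, and they attain it at all steps together. Without transitivity, they express the minimum as an optimization over sequences of partitions on the whole horizon and give upper and lower bounds. One lower bound, based on graph coloring, is shown by computation to be tight on several finite instances.

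We extend both parts of their theorem to every task. The coloring bound is always exact (Theorem 1). Simultaneous attainment holds up to a $1/e$ fraction of the cost of recording the episode, and we find the best possible fraction at every horizon (Theorem 2).

The second result is the primary contribution. Its upper bound mixes realizations that each compress the history once, and derandomizes the mixture using the history itself (§3). Its lower bound constructs tasks on which the entire rate profile of any realization lies above that of such a mixture, up to lower-order terms (§4).

## 2 Minimal memory without transitivity

### 2.1 The per-step problem

We use the model of Li et al. (2026). A *task* is a controlled process run by a fixed expert for $T$ steps, with observations $O_t$, actions $A_t$ and histories $H_t=(O_{1:t},A_{1:t-1})$. Probabilities refer to the expert's trajectories. Histories range over countable sets, and a history is *reachable* if it has positive probability. Write $\pi_t(h)$ for the law of $A_t$ given $H_t=h$. The continuation from step $s$ to step $t$ is $\xi_{s:t}=(A_s,O_{s+1},\dots,A_{t-1},O_t)$. The distortion $\delta\ge0$ between action laws is zero only for equal laws, and is zero for those. Logarithms are binary.

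**Definition 1 (Realization).** A realization consists of a discrete state $C_t=F_t(C_{t-1},O_t,A_{t-1})$, with $C_0$ fixed and each $F_t$ deterministic, and action laws $\hat\pi_t(O_t,C_t)$. Its distortion is at most $D$ if $\mathbb E\,\delta(\pi_t(H_t),\hat\pi_t(O_t,C_t))\le D$ for all $t$. Its *rate* at step $t$ is $H(C_t\mid O_t)$.

Let $R_t(D)$ be the infimum of the rate at step $t$ over realizations of distortion at most $D$. Put $R_t=R_t(0)$. This is the quantity that Li et al. denote by $R_t^{\rm mem}(0)$.

**Definition 2 (Compatibility and colorings).** Reachable histories $h,h'$ at step $t$ are *compatible*, written $h\sim_t h'$, if they end in the same observation and the expert has the same action law at $h\xi$ and $h'\xi$ whenever both are reachable. The continuation $\xi$ may be empty. A *coloring* at step $t$ is a map $c$ on reachable histories such that any two with the same last observation and the same color are compatible.

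Under the assumptions (A1)–(A3) of Li et al., this is their recursive definition of compatibility written out in full. A coloring is a proper coloring of the incompatibility graph within each observation fiber.

### 2.2 From a coloring to an exact recurrent minimum

**Theorem 1 (Exact minimum at each step).** For every task and every step $t$,
$$
R_t=\inf_{\text{colorings }c}H\big(c(H_t)\mid O_t\big). \tag{1}
$$
More generally, for every $D\ge0$, $R_t(D)$ is the infimum of $H(c(H_t)\mid O_t)$ over maps $c$ that admit decoders $q_t,\dots,q_T$ with
$$
\mathbb E\,\delta\big(\pi_u(H_u),\,q_u(c(H_t),O_t,\xi_{t:u})\big)\le D\qquad(t\le u\le T). \tag{2}
$$

*Proof idea.* Keep the whole history until step $t$, replace it there by its color and the current observation, and record everything that follows. We call this a *reset at $t$*. Only step $t$ is charged, so no consistency between colorings at different steps is needed. Appendix A gives the proof.

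Thus the coloring lower bound of Li et al. (2026, Proposition 3) is an equality on every instance. The next statement shows exactly what transitivity adds. Call a set of histories compatible if its members are pairwise compatible. Let $\omega_t$ be the supremum, over maximal compatible sets $M$ at step $t$, of the number of maximal compatible sets that meet $M$.

**Proposition 1 (The role of transitivity).** Every task has a zero-distortion realization with $H(C_t\mid O_t)\le R_t+\log\omega_t$ for all $t$. For each fixed $t$, the following are equivalent:

1. $\sim_t$ is transitive;
2. $\omega_t=1$;
3. some coloring $\Gamma_t$ is determined by $(O_t,C_t)$ in every zero-distortion realization.

In that case $\Gamma_t$ can be taken to be the compatibility class, and $R_t=H(\Gamma_t\mid O_t)$.

In particular, one realization is optimal at all transitive steps, whatever happens at the other steps. When every step is transitive, this is Theorem 1 of Li et al.

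**Computation.** Every weighted graph arises in a three-step task. Step 1 shows a random vertex and step 2 shows a blank. Step 3 shows a uniformly random edge at that vertex, and the expert names the endpoint shown earlier. An isolated vertex is simply shown again. The incompatibility graph at step 2 is then the given graph. Cardinal, Fiorini and Joret (2008) prove that, for each fixed $\varepsilon>0$, it is NP-hard to find a proper coloring of an $n$-vertex graph with entropy within $(1-\varepsilon)\log n$ of the minimum. By (1), finding a zero-distortion realization that close to $R_2$ is NP-hard too.

### 2.3 Why all steps together are harder

A reset is optimal at one step and may be wasteful at the others. The scale of this waste is the *recording cost*
$$
\ell_t=H(O_t,A_t\mid O_{t+1}),\qquad L_t=\sum_{s<t}\ell_s,\qquad L=L_{T-1}.
$$
Here $\ell_t$ is the cost of recording the pair that leaves view after step $t$. For finite alphabets, $L\le (T-2)\log(|\mathcal O||\mathcal A|)$. From now on we assume that $T\ge3$ and that $L$ and $R_T$ are finite. Define
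$$
\kappa_T=\Big(1-\frac1{T-2}\Big)^{T-2}.
$$
Then $\kappa_3=0$, $\kappa_4=1/4$, $\kappa_5=8/27$, and $\kappa_T$ increases to $1/e$.

**Theorem 2 (Sharp simultaneous attainment).**

(a) Every task has a single zero-distortion realization with
$$
H(C_t\mid O_t)\le R_t+\kappa_TL+5\log(L+2)+4\qquad\text{for all }t.
$$

(b) For every $T\ge4$ and $L_*\ge2$, there is a finite task of horizon $T$, with a deterministic binary expert, $L\le L_*$ and $R_t\le1$ for all $t$, on which every zero-distortion realization has
$$
\max_t\big[H(C_t\mid O_t)-R_t\big]\ge\kappa_TL_*-O(T^2+T\log L_*).
$$

All implied constants are absolute. At any fixed horizon, the largest unavoidable excess is therefore $\kappa_TL$ up to a logarithmic term. Over all horizons it is $(1/e+o(1))L$, as one sees by taking $T$ of order $L_*^{1/3}$ in (b). The next two sections prove (a) and (b) in stronger forms that describe whole rate profiles.

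## 3 How much can one realization always forget?

For $t<T$, let $d_t=L_t-R_t$ be the part of the recording cost that an optimal reset at $t$ removes. We show in Appendix A that
$$
0=d_1\le d_2\le\dots\le d_{T-1}=:\Delta\le L.
$$
An optimal reset at $s$ exceeds $R_t$ by at most $d_t$ before step $s$, and by at most $d_t-d_s$ from then on. Early resets save little for a long time, and late resets save much for a short time. Mixing them balances the two effects.

**Theorem 3 (Deterministic mixtures of resets).** For every probability distribution $\mu$ on $\{1,\dots,T-1\}$, there is a zero-distortion realization with $H(C_T\mid O_T)=R_T$ and
$$
H(C_t\mid O_t)-R_t\le d_t-\sum_{s\le t}\mu_sd_s+5\log(\Delta+2)+4\qquad(t<T). \tag{3}
$$

*Proof idea.* Definition 1 provides no coin with which to draw a reset time. We weight each history by how much its continuations can affect the savings, and keep the full history while its weight is large. Few histories have large weight, so this is cheap. Once the weight is small, a fixed lookup table assigns a reset time. A maximal inequality shows that one table reproduces $\mu$ accurately at all steps, with no dependence on $T$. Appendix B gives the proof.

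**Choosing the mixture.** In the continuous limit, draw a threshold with density $1/x$ on $[\Delta/e,\Delta]$ and reset when $d_t$ reaches it. The expected saving by step $t$ is at least $d_t-\Delta/e$. The same calculation underlies minimax-regret pricing (Bergemann and Schlag, 2008). Its version for $T-2$ intermediate steps gives $\kappa_T\Delta$ and proves Theorem 2(a).

## 4 Can a realization forget more than once?

A realization could compress repeatedly, compress different parts of its history at different times, or randomize. We show that on some tasks none of these options helps. In Theorem 4 and Corollary 1, each update may read an independent random coin. We bound
$$
I_t=I(C_t;H_t\mid O_t)\le H(C_t\mid O_t),
$$
so stored randomness is not charged. A realization has *error at most $D$* if its sampled action at step $T$ differs from the expert's with probability at most $D$.

### 4.1 A matching bound for every profile

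**Theorem 4 (One reset can be the best possible).** Let $m\ge1$, let $0\le a_1\le\dots\le a_m=N$ be integers with $N\ge1$, and let $k\ge4m+3\log N$ be an integer. There is a finite task of horizon $T=m+2$, with a deterministic binary expert, such that $R_t\le1$ for all $t$ and $L_{s+1}=a_s+2k(s-1)$ for $1\le s\le m$. On this task, every realization with randomized updates and error at most $D\le1/2$ satisfies
$$
I_{s+1}\ge(1-2D)\Big(a_s-\sum_{j\le s}\mu_ja_j\Big)-k-3\qquad(1\le s\le m) \tag{4}
$$
for some $\mu_1,\dots,\mu_m\ge0$ with $\sum_j\mu_j\le1$.

On these tasks $|d_{s+1}-a_s|\le2km$. At $D=0$, (3) and (4) therefore determine all attainable rate profiles to within $O(km)$ bits.

*Proof idea.* Data arrive in $m$ blocks. The final action can be computed in $m$ ways. The $s$th way combines one parity of the first $s$ blocks, specified just after them, with one parity of the remaining blocks, specified at the end. Each step thus has a one-bit coloring.

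Now consider the first time at which a realization has lost a substantial amount of data. The later prefix parities become nearly unpredictable, which rules out all later ways. Every remaining way needs a parity of the subsequent data that is specified only at the end. So the realization must keep almost all of those data. Appendix C makes this precise by a Fourier expansion, which also covers policies that combine several ways.

### 4.2 Binary observations

The conflict does not depend on large observations.

**Corollary 1 (Peak and average rates).** For every sufficiently large $T$, there is a task with binary observations and a deterministic binary expert such that $\ell_t\le1$ and $R_t\le1$ at every step. On it, every realization with randomized updates and error at most $D\le1/2$ has
$$
\max_tI_t\ge(1-2D)\frac Te-O(T^{2/3}),\qquad \frac1T\sum_tI_t\ge(1-2D)\frac T4-O(T^{2/3}).
$$
Conversely, every task with $\ell_t\le1$ and $R_t\le1$ at every step has a zero-distortion realization of peak rate at most $T/e+O(\log T)$. It also has one of average rate at most $T/4+O(1)$.

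The factor $1-2D$ cannot be improved on the constructed task. A randomized realization can give up at the start with probability $2D$ and guess the final action.

The training objective of Li et al. penalizes a bound on the average rate. Corollary 1 shows that, outside the transitive regime, the least attainable average can be linear in $T$ while every per-step minimum is at most one bit. A learned rate above $R_t$ is then not in itself evidence of imperfect optimization.

### 4.3 Recording cost versus history entropy

The recording cost charges again for information that is displayed again. One might hope to replace $L$ in Theorem 2(a) by the history entropy $H(H_T)$. No constant below one would then work.

**Proposition 2.** For every $\eta>0$, there is a finite task with $H(H_T)\ge1/\eta$ and $R_t\le1$ for all $t$, on which every zero-distortion realization has
$$
\max_t\big[H(C_t\mid O_t)-R_t\big]\ge(1-\eta)H(H_T).
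$$

On such a task, storing the entire history has an almost optimal peak rate.

## 5 Related memory problems

**Behavioral and decision memory.** The model, the compatibility relation, the transitive case and the lower bound in (1) are due to Li et al. (2026). Zou et al. (2026) study a rate–distortion trade-off for memory that supports decisions. Kutay, Eryilmaz and Shroff (2026) bound the value lost by controllers with a fixed number of bits. Those two works measure decision quality under a memory budget. Our question is whether the exact requirements of different steps can be met by one realization.

**Zero-error coding and state reduction.** Coloring for coding with decoder side information goes back to Witsenhausen (1976), and chromatic entropy to Alon and Orlitsky (1996). Theorem 1 reduces the recurrent problem at one step to their setting. Several rates are studied together in cascade and relay coding (Cuff, Su and El Gamal, 2009; Shayevitz, 2014), with coding over many independent instances. Our bounds concern one episode of arbitrary length. Using maximal compatible sets as states, as in Proposition 1, comes from Paull and Unger (1959).

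**Communication and streaming.** That gaps of this general kind can occur is known for promise problems. Woodruff and Yang (2019, Theorem 2) use multiparty disjointness to separate constant one-way communication from linear streaming space. Our contribution is the universal upper bound in entropy, the matching bound on whole profiles, and the resulting optimal constants. The parities in our construction come from the small-bias powering construction of Alon, Goldreich, Håstad and Peralta (1992). Lemma 3 is the standard second-moment estimate for that construction, in the style of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989).

## 6 Scope and conclusion

Theorem 1 is exact for each task. Theorem 2 is sharp in the worst case and does not determine the best profile of an individual task, which can be far better, as it is under transitivity. We have not matched the lower-order terms. The upper bounds are existence results, and the simultaneous upper bound for general tasks concerns zero distortion.

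Within this scope, both parts of the minimal-memory theorem extend beyond transitivity. The requirement at one step is a chromatic entropy. Meeting the requirements of all steps together costs at most a $1/e$ fraction of the recording cost, up to a logarithmic term, and no smaller fraction suffices in general.

---

**Guide.** Appendix A proves Theorem 1 and Proposition 1. Appendix B proves Theorem 3 and Theorem 2(a). Appendix C constructs the hard tasks and proves Theorem 4, Theorem 2(b), Corollary 1 and Proposition 2.

**Conventions.** Histories are reachable throughout. An expression such as $P(X\mid Z)$ denotes the conditional probability mass function evaluated at the realized values. We use two elementary facts.

- (F1) If $\sum_xp(x\mid z)\le1$ for every $z$, with $p\ge0$, then $H(X\mid Z)\le\mathbb E[-\log p(X\mid Z)]$.
- (F2) If $\mathbb E\,2^{U}\le1$, then $\mathbb E\,U^+\le1$. This holds because $u^+\le2^u$ for all real $u$.

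## A Proofs for a single step

### A.1 Resets

Given a map $c$ on the histories at step $s$, define the reset states
$$
C^s_t=\begin{cases}H_t,&t<s,\\ \big(c(H_s),O_s,\xi_{s:t}\big),&t\ge s.\end{cases}
$$

**Lemma 1.** These states have deterministic recurrent updates, and $H(C^s_s\mid O_s)=H(c(H_s)\mid O_s)$. Their rate at step $t$ is at most $L_t$ for $t<s$, and at most $H(c(H_s)\mid O_s)+\sum_{j=s}^{t-1}\ell_j$ for $t\ge s$.

*Proof.* Each update appends $(A_{t-1},O_t)$ to the state. At step $s$ the result is $H_s$, which the update then replaces by $(c(H_s),O_s)$. This proves the first sentence. For the rate bounds, apply the chain rule backwards in time. The pair $(O_j,A_j)$ costs at most $H(O_j,A_j\mid O_{j+1})=\ell_j$, and the color costs at most $H(c(H_s)\mid O_s)$. ∎

*Proof of Theorem 1.* In any realization, $C_t=c(H_t)$ for some map $c$. Iterating the updates shows that $(O_u,C_u)$ is a function of $(c(H_t),O_t,\xi_{t:u})$ for every $u\ge t$. If the distortion is at most $D$, composing these functions with $\hat\pi_u$ gives decoders that satisfy (2). This proves the lower bound on $R_t(D)$.

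Conversely, suppose that $c$ and $q_t,\dots,q_T$ satisfy (2). Use the reset at $t$, with action law $\pi_u(H_u)$ for $u<t$ and with $q_u$ for $u\ge t$. This realization has distortion at most $D$, and its rate at $t$ is $H(c(H_t)\mid O_t)$.

At $D=0$, decoders satisfying (2) exist exactly when each $\pi_u(H_u)$, $u\ge t$, is a function of $(c(H_t),O_t,\xi_{t:u})$ on reachable histories. By Definition 2, this holds exactly when $c$ is a coloring. That proves (1). ∎

The proof shows that a reset by a coloring has zero distortion. Lemma 1 then gives $R_t\le R_s+L_t-L_s$ for $s\le t<T$, that is, $d_s\le d_t$. Also $R_1=L_1=0$, so $d_1=0$.

### A.2 The role of transitivity

*Proof of Proposition 1.* For each nonempty compatible set $Z$, fix a maximal compatible superset $M(Z)$. One exists by greedy extension along an enumeration of the histories. If $Z$ is compatible and $u$ is an action–observation pair, Definition 2 shows that
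$$
Zu=\{hu:h\in Z,\ hu\text{ reachable}\}
$$
is compatible. Set $C_1=M(\{H_1\})$ and $C_{t+1}=M(C_tu)$, where $u=(A_t,O_{t+1})$.

By induction, $C_t$ is a function of $H_t$ and contains $H_t$. All its members have the same action law, so the realization has zero distortion. Let $c$ be any coloring. Given $(c(H_t),O_t)$, the history lies in a known compatible set $Z$, and $C_t$ meets $M(Z)$. Hence $H(C_t\mid c(H_t),O_t)\le\log\omega_t$. The chain rule and (1) give the stated bound.

If $\sim_t$ is transitive, the maximal compatible sets are its classes, so $\omega_t=1$. If $\omega_t=1$ and $h\sim_th'\sim_th''$, then $M(\{h,h'\})=M(\{h',h''\})$, so $h\sim_th''$. Thus 1 and 2 are equivalent.

Under transitivity, the class $\Gamma_t$ is a coloring, and every coloring determines it together with $O_t$. The state of a zero-distortion realization is a coloring by the proof of Theorem 1. This gives 3 and the formula for $R_t$.

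Finally, assume 3 and let $h\sim_th'$. Reset at $t$ with the coloring that merges only $h$ and $h'$. Then 3 forces $\Gamma_t(h)=\Gamma_t(h')$. Since $\Gamma_t$ is a coloring, compatibility coincides with equality of $(O_t,\Gamma_t)$, and so it is transitive. ∎

## B Proofs of simultaneous attainment

### B.1 Mixing resets without a coin

*Proof of Theorem 3.* Put $K=\Delta+2$. All steps are at most $T-1$ until the last paragraph.

*Few reset times.* Move the mass of $\mu$ at each $s$ to the earliest $s'$ with $\lfloor d_{s'}\rfloor=\lfloor d_s\rfloor$. Since $s'\le s$ and $d_{s'}\ge\max(0,d_s-1)$, each sum $\sum_{s\le t}\mu_sd_s$ decreases by at most one. It therefore suffices to prove (3) with $3$ in place of $4$ when $\mu$ is supported on a set $\Sigma$ with $|\Sigma|\le K-1$.

*Code lengths.* For each $s\in\Sigma$, choose a coloring $c_s$ with $H(c_s(H_s)\mid O_s)\le R_s+1$, and let $C^s_t$ be its reset states. Define
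$$
\Lambda_t=-\sum_{j<t}\log P(O_j,A_j\mid O_{j+1}),\qquad W_s=\Lambda_s+\log P\big(c_s(H_s)\mid O_s\big),
$$
$$
\Lambda^s_t=\Lambda_t-W_s\mathbf 1\{s\le t\}.
$$
For $t<s$ we have $2^{-\Lambda^s_t}=\prod_{j<t}P(O_j,A_j\mid O_{j+1})$. For $t\ge s$ we have
$$
2^{-\Lambda^s_t}=P\big(c_s(H_s)\mid O_s\big)\prod_{j=s}^{t-1}P(O_j,A_j\mid O_{j+1}).
$$
In both cases $\Lambda^s_t$ is a nonnegative function of $C^s_t$. Summing from the earliest factor onward shows that $2^{-\Lambda_t^s}$ has total mass at most one over the states with any given $O_t$.

We have $\mathbb E\Lambda_t=L_t$ and $d_s-1\le\mathbb EW_s\le d_s$. Since $P(c_s(H_s)\mid O_s)\ge P(H_s\mid O_s)$,
$$
\mathbb E\,2^{-W_s}\le\mathbb E\,\frac{2^{-\Lambda_s}}{P(H_s\mid O_s)}\le1.
$$
By (F2), $\mathbb E|W_s|=\mathbb EW_s+2\,\mathbb E(-W_s)^+\le K$.

*Heavy histories.* For a history $h$, let $E_h$ be the event that the trajectory begins with $h$, and set
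$$
\nu(h)=\sum_{s\in\Sigma}\mathbb E\big[|W_s|\mathbf 1_{E_h}\big].
$$
Call $h$ *heavy* if $\nu(h)>K^{-2}$. The weights at any one step sum to at most $K^2$, so each step has at most $K^4$ heavy histories.

Let $\sigma$ be the first step at which the history is not heavy, with $\sigma=\infty$ if there is none. Let $\mathcal A$ be the set of possible values of $H_\sigma$ on $\{\sigma<\infty\}$. The events $E_h$, $h\in\mathcal A$, are disjoint. Write $|h|$ for the step of $h$.

*The realization.* Given a table $\iota:\mathcal A\to\Sigma$, define
$$
C_t=\begin{cases}(0,H_t),&t<\sigma,\\ (s,C^s_t)\ \text{ with }s=\iota(H_\sigma),&t\ge\sigma.\end{cases}
$$
The update at step $\sigma$ has the whole history available. It can therefore compute $s$ and $C^s_\sigma$, even when $s<\sigma$. Later updates follow the reset at $s$. This is a deterministic zero-distortion realization.

Give each state $(0,h)$ the mass $K^{-5}$, and each state $(s,C^s_t)$ the mass $K^{-1}2^{-\Lambda^s_t}$. For a given $O_t$, the total mass is at most $(1+|\Sigma|)/K\le1$. By (F1),
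$$
H(C_t\mid O_t)\le5\log K+\mathbb E\big[\mathbf 1\{\sigma\le t\}\,\Lambda_t^{\iota(H_\sigma)}\big]. \tag{5}
$$
Put $w_s(h)=\mathbb E[W_s\mathbf 1_{E_h}]$ and
$$
M_{s,t}=\sum_{h\in\mathcal A,\ |h|\le t}\big(\mathbf 1\{\iota(h)=s\}-\mu_s\big)w_s(h).
$$
The expectation in (5) equals
$$
\sum_{s\in\Sigma}\mu_s\,\mathbb E\big[\mathbf 1\{\sigma\le t\}\Lambda^s_t\big]-\sum_{s\in\Sigma,\ s\le t}M_{s,t}.
$$
Because $\Lambda^s_t\ge0$, dropping the indicator can only increase this expression. Hence
$$
H(C_t\mid O_t)\le5\log K+L_t-\sum_{s\le t}\mu_sd_s+1+\sum_{s\in\Sigma}\max_u|M_{s,u}|. \tag{6}
$$

*Choosing the table.* Draw the values $\iota(h)$ independently from $\mu$. For each $s$, the process $(M_{s,t})_t$ has independent centered increments. For $h\in\mathcal A$ we have $|w_s(h)|\le K^{-2}$, and $\sum_{h\in\mathcal A}|w_s(h)|\le K$. So $\mathbb E_\iota M_{s,T-1}^2\le\mu_s/K$. Doob's $L^2$ maximal inequality and Cauchy–Schwarz give
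$$
\mathbb E_\iota\sum_{s\in\Sigma}\max_u|M_{s,u}|\le2\sum_{s\in\Sigma}\sqrt{\mu_s/K}\le2\sqrt{|\Sigma|/K}\le2.
$$
Fix a table for which this sum is at most $2$. Since $L_t=R_t+d_t$, (6) is then the required bound for all $t<T$.

*The last step.* Continue the realization to step $T$, keeping the full history if it has not yet switched to a reset. Replace its final state by $\pi_T(H_T)$, which is a function of that state and $O_T$. Every zero-distortion realization determines $\pi_T(H_T)$ in this way, so the new final rate is $R_T$. ∎

### B.2 The optimal mixture

For $0\le x_1\le\dots\le x_m$, define
$$
\Phi(x)=\min_\mu\ \max_{1\le s\le m}\Big(x_s-\sum_{j\le s}\mu_jx_j\Big),
$$
where $\mu$ ranges over nonnegative vectors with $\sum_j\mu_j\le1$.

**Lemma 2.** (a) $\Phi(x)\le(1-1/m)^mx_m$. (b) If $x_i>0$, then $\Phi(x)\ge x_i\sum_{j>i}(1-x_{j-1}/x_j)$.

*Proof.* (a) The cases $m=1$ and $x_m=0$ are immediate. Otherwise put $y_0=(1-1/m)^mx_m$, $y_s=\max(x_s,y_0)$ and $\mu_s=1-y_{s-1}/y_s$. By the arithmetic–geometric mean inequality,
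$$
\sum_s\mu_s\le m-m(y_0/y_m)^{1/m}=1.
$$
Whenever $\mu_j>0$ we have $y_j=x_j$. Thus $\mu_jx_j=y_j-y_{j-1}$ for every $j$, and $\sum_{j\le s}\mu_jx_j=y_s-y_0\ge x_s-y_0$.

(b) Draw an index $U\in\{i,\dots,m\}$ with $P(U\ge j)=x_i/x_j$ for $i\le j\le m$. Then $x_jP(U\ge j)\le x_i$ for all $j$, so $\mathbb E\sum_{j\le U}\mu_jx_j\le x_i$ for every admissible $\mu$. Also $\mathbb Ex_U=x_i+\sum_{j>i}(x_j-x_{j-1})x_i/x_j$. Subtracting proves the claim. ∎

*Proof of Theorem 2(a).* Apply Lemma 2(a) with $m=T-2$ and $x_s=d_{s+1}$. Put any unused mass on step 1, where $d_1=0$. Theorem 3 gives excess at most $\kappa_T\Delta+5\log(\Delta+2)+4$ at every step, and $\Delta\le L$. ∎

## C Proofs of the lower bounds

### C.1 Short parity queries

Fix integers $m,N\ge1$ and $k\ge4m+3\log N$, and put $\epsilon=\sqrt{N2^{-k}}$. Since $m\le2^m$,
$$
m2^m\epsilon\le1/N. \tag{7}
$$
Identify the field $\mathbb F_{2^k}$ with $\mathbb F_2^k$ as a vector space. A *query* is a pair $q=(\alpha,\beta)\in\mathbb F_{2^k}\times\mathbb F_2^k$, which takes $2k$ bits. For a binary string $x$ of length at most $N$, set
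$$
\langle q,x\rangle=\beta\cdot\sum_ix_i\alpha^{i-1}\in\mathbb F_2.
$$
This is linear in $x$, is unchanged by appending zeros to $x$, and is zero for the empty string.

**Lemma 3.** Let $n\le N$, and let $w:\mathbb F_2^n\to\mathbb R$ satisfy $\|w\|_1\le1$ and $\|w\|_\infty\le2^{-k}$. For a uniform query $Q$,
$$
\mathbb E\Big|\sum_xw(x)(-1)^{\langle Q,x\rangle}\Big|\le\epsilon.
$$

*Proof.* For $z\ne0$, averaging over $\beta$ shows that $\mathbb E(-1)^{\langle Q,z\rangle}$ is the probability that $\alpha$ is a root of a nonzero polynomial of degree below $N$. It therefore lies in $[0,(N-1)2^{-k}]$. The second moment of the sum is at most $\|w\|_2^2+(N-1)2^{-k}\|w\|_1^2\le N2^{-k}$. ∎

### C.2 The tasks

Fix integers $0=a_0\le a_1\le\dots\le a_m=N$, put $a_{m+1}=N$, and fix $\gamma\in\{0,1\}$. The following variables are independent and uniform:

- data blocks $X_s\in\mathbb F_2^{a_s-a_{s-1}}$ for $1\le s\le m$, with concatenation $X=X_{1:m}$;
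- early queries $Q=(Q_1,\dots,Q_m)$ and late queries $Q'=(Q'_1,\dots,Q'_m)$;
- a bit $B$.

With addition in $\mathbb F_2$, and with empty ranges read as empty strings, define
$$
Y_s=\langle Q_s,X_{1:s}\rangle+\langle Q'_s,X_{s+\gamma+1:m}\rangle,\qquad V_s=Y_s+B.
$$
The expert plays $0$ before the last step and plays $B$ at the last step. For every $s$,
$$
B=V_s+\langle Q_s,X_{1:s}\rangle+\langle Q'_s,X_{s+\gamma+1:m}\rangle. \tag{8}
$$
We display the variables in one of two ways.

**Block task.** Here $\gamma=0$ and $T=m+2$. The observations are $O_1=X_1$, then $O_{s+1}=(Q_s,X_{s+1})$ for $1\le s\le m$ with $X_{m+1}$ empty, and finally $O_T=(Q',V)$. Put $t_s=s+1$.

**Binary task.** Here $\gamma=1$ and $a_1=0$. After a fixed number of zeros, the string
$$
X_1,\ Q_1,\ X_2,\ Q_2,\ \dots,\ X_m,\ Q_m,\ Q',\ V_1,\dots,V_m
$$
is displayed one bit per step. Let $t_s$ be the step that shows the last bit of $Q_s$.

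Each task is a finite partially observed process whose hidden state is $(t,X,Q,Q',B)$. By (8), the history determines the expert's action. With total variation as the distortion, both tasks therefore satisfy the assumptions (A1)–(A3) of Li et al.

**Lemma 4.** In both tasks, $R_t\le1$ for every $t$. This remains true under any law of $X$.

*Proof.* By Theorem 1, it suffices to give a binary function of $H_t$ that determines $B$ together with $O_{t:T}$.

In the block task, use a constant at step 1, use $\langle Q_s,X_{1:s}\rangle$ at step $s+1$, and use $B$ at step $T$. Equation (8) verifies the condition.

In the binary task, let $s$ be the largest index with $t_s\le t$, or $s=1$ if there is none. Use $\langle Q_s,X_{1:s}\rangle$, which is the constant $0$ when $s=1$. If $s<m$, then $t<t_{s+1}$, so $X_{s+2:m}$, $Q'_s$ and $V_s$ are all displayed after step $t$. If $s=m$, the last term of (8) vanishes and $V_m=O_T$. ∎

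### C.3 Every realization lies above a mixture of resets

**Lemma 5.** In either task, consider a realization with randomized updates and error at most $D\le1/2$. There are $\mu_1,\dots,\mu_m\ge0$ with $\sum_j\mu_j\le1$ such that
$$
I_{t_s}\ge(1-2D)\Big(a_s-\sum_{j\le s}\mu_ja_{j+\gamma}\Big)-k-3\qquad(1\le s\le m).
$$

*Proof.* Put $Z_s=(C_{t_s},O_{t_s})$ and
$$
S_s=-\log P(X_{1:s}\mid Z_s,Q_{1:s}).
$$
The history $H_{t_s}$ determines $(X_{1:s},Q_{1:s})$, and $X_{1:s}$ is independent of $(O_{t_s},Q_{1:s})$. Therefore
$$
I_{t_s}\ge I(C_{t_s};X_{1:s}\mid O_{t_s},Q_{1:s})=a_s-\mathbb ES_s. \tag{9}
$$

*Conditional independence.* Let $\mathcal P_s$ consist of the observations and update coins through step $t_s$. Let $\mathcal N_s$ consist of the blocks not yet displayed, $Q_{s+1:m}$, $Q'$, $B$ and the later coins. These two collections are independent. Put $\mathcal F_s=(Z_s,Q_{1:s},\mathcal N_s)$. Then:

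(∗) $\mathcal F_s$ determines $X_{s+1:m}$, $Q$, $Q'$ and $Z_m$. The law of $\mathcal P_s$ given $\mathcal F_s$ equals its law given $(Z_s,Q_{1:s})$.

In the block task, the first assertion uses the fact that $X_{s+1}$ is part of $Z_s$. By (∗),
$$
\mathbb E\big[2^{S_s-S_m}\mid\mathcal F_s\big]\le\sum_{x\in\mathbb F_2^{a_s}}p_m(x,X_{s+1:m})\le1,
$$
where $p_m$ is the conditional law of $X$ given $(Z_m,Q)$. Also $\mathbb E\,2^{S_s}\le2^{a_s}$, because $X_{1:s}$ has $2^{a_s}$ values. By (F2),
$$
\mathbb E(S_s-S_m)^+\le1,\qquad\mathbb E(S_s-a_s)^+\le1. \tag{10}
$$

*The first substantial loss.* Let $J=\min\{s:S_s\ge k\}$, with $J=\infty$ if there is no such $s$. The event $\{J=j\}$ is determined by $\mathcal P_j$. Define
$$
\mathcal B_j=\{J=j,\ S_m\ge a_{j+\gamma}+k\},\qquad\mathcal G=\Big(\bigcup_{j=1}^m\mathcal B_j\Big)^c.
$$
We first prove that
$$
P(\mathcal G)\ge1-2D-1/N. \tag{11}
$$

*Fourier expansion.* The final action $\hat B$ is a function of $(Z_m,Q',V)$ and fresh coins. Let $g(Z_m,Q',V)$ be the average of $(-1)^{\hat B}$ over those coins. Define $g$ arbitrarily in $[-1,1]$ on inputs that never occur. With $\mathbf 1$ the all-ones vector, set
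$$
f(y)=\tfrac12\big(g(Z_m,Q',y)-g(Z_m,Q',y+\mathbf 1)\big),\qquad y\in\mathbb F_2^m.
$$
The bit $B$ is independent of $(Z_m,Q',Y)$, so
$$
\mathbb Ef(Y)=\mathbb E(-1)^{B+\hat B}\ge1-2D.
$$
We have $|f|\le1$ and $\sum_yf(y)=0$. Hence
$$
f=\sum_{\emptyset\ne U\subseteq[m]}\hat f_U\chi_U,\qquad \chi_U(y)=(-1)^{\sum_{i\in U}y_i},
$$
where each $\hat f_U$ is a function of $(Z_m,Q')$ with $|\hat f_U|\le1$.

*Characters that use a later early query.* Suppose that $U$ contains an index $s>j$. We claim that
$$
\big|\mathbb E[\mathbf 1\{J=j\}\hat f_U\chi_U(Y)]\big|\le\epsilon. \tag{12}
$$
Let $w(x)=P(X_{1:j}=x,\ J=j\mid Z_j,Q_{1:j})$. Then $\|w\|_1\le1$. Since $J=j$ implies $S_j\ge k$, also $\|w\|_\infty\le2^{-k}$.

Write $X=(X_{1:j},0)+(0,X_{j+1:m})$. By linearity,
$$
\chi_U(Y)=\zeta\,\phi(X_{1:j})\,(-1)^{\langle Q_s,X_{1:j}\rangle},
$$
where $\zeta$ is a sign determined by $\mathcal F_j$, and the sign function $\phi$ depends only on queries other than $Q_s$. Condition on $\mathcal F_j$, which determines $\hat f_U$. By (∗), the left side of (12) is at most
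$$
\mathbb E\Big|\sum_xw(x)\phi(x)(-1)^{\langle Q_s,x\rangle}\Big|.
$$
The query $Q_s$ is independent of the collection consisting of $Z_j$ and all other queries. It is therefore independent of $w\phi$, and Lemma 3 gives (12).

*The other characters on $\mathcal B_j$.* Suppose that $\emptyset\ne U\subseteq[j]$. We claim that
$$
\big|\mathbb E[\mathbf 1_{\mathcal B_j}\hat f_U\chi_U(Y)]\big|\le\epsilon. \tag{13}
$$
Let $w(x)=P(X=x,\ \mathcal B_j\mid Z_m,Q)$. By the definition of $\mathcal B_j$, we have $\|w\|_\infty\le2^{-a_{j+\gamma}-k}$. Conditioning also on $Q'$ leaves $w$ unchanged, because $Q'$ is independent of $\mathcal P_m$.

Choose $s\in U$ and split $x=(y,z)$, where $y$ has $a_{s+\gamma}$ bits. On $\{X=x\}$ we have $\chi_U(Y)=\phi(y,z)(-1)^{\langle Q'_s,z\rangle}$ for a sign function $\phi$ that depends only on queries other than $Q'_s$. Put
$$
w'(z)=\sum_yw(y,z)\phi(y,z).
$$
Then $w'$ is independent of $Q'_s$, $\|w'\|_1\le1$, and $\|w'\|_\infty\le2^{a_{s+\gamma}-a_{j+\gamma}-k}\le2^{-k}$. Conditioning on $(Z_m,Q,Q')$ bounds the left side of (13) by $\mathbb E|\sum_zw'(z)(-1)^{\langle Q'_s,z\rangle}|$. Lemma 3 gives (13).

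*The remaining terms.* Let $f_j=\sum_{\emptyset\ne U\subseteq[j]}\hat f_U\chi_U$. This is the average of $f$ over the coordinates after $j$, so $|f_j|\le1$. Split $\mathbb Ef(Y)$ according to $J$, and apply (12) or (13) once for each pair $(j,U)$. This gives
$$
1-2D\le\mathbb E[\mathbf 1\{J=\infty\}f(Y)]+\sum_{j=1}^m\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1\{J=j\}f_j(Y)\big]+m2^m\epsilon\le P(\mathcal G)+m2^m\epsilon.
$$
Now (7) proves (11).

*The rates.* Fix $s$. On $\{J>s\}$ we have $S_s<k$. On $\mathcal G\cap\{J=j\}$ we have $S_m<a_{j+\gamma}+k$. Hence, on every outcome,
$$
S_s\le k+\sum_{j\le s}a_{j+\gamma}\mathbf 1_{\mathcal G}\mathbf 1\{J=j\}+a_s\mathbf 1_{\mathcal G^c}+(S_s-S_m)^++(S_s-a_s)^+.
$$
Put $\mu_j=P(J=j\mid\mathcal G)$, or $\mu_j=0$ if $P(\mathcal G)=0$. Taking expectations and using (9) and (10),
$$
I_{t_s}\ge P(\mathcal G)\Big(a_s-\sum_{j\le s}\mu_ja_{j+\gamma}\Big)-k-2.
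$$
If the bracket is nonnegative, it is at most $N$, and (11) gives the lemma. If it is negative, the lemma follows from $I_{t_s}\ge0$. ∎

### C.4 The sharp constants

*Proof of Theorem 4.* Use the block task. The observations $O_1,\dots,O_{m+1}$ are independent, and the actions at those steps are constant. Thus $\ell_1=a_1$ and $\ell_s=a_s-a_{s-1}+2k$ for $2\le s\le m$, which gives the formula for $L_{s+1}$. Lemmas 4 and 5 give the other claims. ∎

*Proof of Theorem 2(b).* Put $m=T-2$, $k=\lceil4m+3\log L_*\rceil$ and $N=\lfloor L_*\rfloor-2km$. If $N<1$, then $L_*=O(T^2+T\log L_*)$, and a task with constant observations and actions suffices.

Otherwise let $x_s=N(1-1/m)^{m-s}$ and $a_s=\lfloor x_s\rfloor$. The task of Theorem 4 has $L\le L_*$. Lemma 2(b) with $i=1$ gives
$$
\Phi(x)\ge x_1\frac{m-1}{m}=\kappa_TN.
$$
Since $x_s-1\le a_s\le x_s$, we have $\Phi(a)\ge\Phi(x)-1$. Apply (4) with $D=0$ and use $R_t\le1$. Every zero-distortion realization has excess at least $\kappa_TN-k-5$ at some step. ∎

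*Proof of Corollary 1.* Put
$$
m=\lfloor T^{1/3}\rfloor,\qquad k=\lceil4m+3\log T\rceil,\qquad n=\Big\lfloor\frac{T-4km-m}{m-1}\Big\rfloor,\qquad a_s=(s-1)n\quad(1\le s\le m).
$$
Use the binary task, with enough initial zeros to make the horizon $T$. Then $n=O(T^{2/3})$ and $mn=T+O(T^{2/3})$. The observations are binary and the actions before step $T$ are constant, so $\ell_t\le1$. Lemma 4 gives $R_t\le1$. Since $a_{j+1}\le a_j+n$, Lemma 5 gives
$$
I_{t_s}\ge(1-2D)\,e_s-O(T^{2/3}),\qquad e_s=a_s-\sum_{j\le s}\mu_ja_j. \tag{14}
$$

*Peak.* Apply Lemma 2(b) with $i=\lfloor m/e\rfloor$, which is at least $2$ for large $T$:
$$
\max_se_s\ge a_i\sum_{j=i+1}^m\frac1{j-1}\ge a_i\ln\frac mi\ge a_i\ge\frac Te-O(T^{2/3}).
$$

*Average.* For $t<T$, the state $C_{t+1}$ is generated from $(C_t,O_{t+1})$ and a fresh coin. Also $C_t$ is independent of $O_{t+1}$ given $H_t$. Hence
$$
I_{t+1}\le I(C_t;H_t\mid O_{t+1})\le I(C_t;H_t,O_{t+1})=I(C_t;H_t)\le I_t+1.
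$$
For $2\le s\le m$, the intervals $(t_s-n,t_s]$ are disjoint, and $I_t\ge I_{t_s}-n$ on the $s$th one. Since $e_1=0$,
$$
\sum_{s=2}^me_s=\frac{nm(m-1)}2-n\sum_j\mu_j(j-1)(m-j+1)\ge\frac{nm^2}4-\frac{nm}2.
$$
Together with (14), this gives
$$
\sum_tI_t\ge(1-2D)\frac{(mn)^2}4-O(T^{5/3})\ge(1-2D)\frac{T^2}4-O(T^{5/3}).
$$

*Converse.* The peak bound follows from Theorem 2(a), because $L\le T$. For the average, reset at $s=\lceil T/2\rceil$ with a coloring of rate at most $2$. By Lemma 1, the rates sum to at most $\sum_{t<s}(t-1)+\sum_{t\ge s}(2+t-s)=T^2/4+O(T)$. ∎

### C.5 Repeated data

*Proof of Proposition 2.* Take the block task with $m=2r$ blocks of $n$ bits each, so that $N=mn$, and let $k=\lceil4m+3\log N\rceil$. For $w\in\mathbb F_2^n$, write
$$
x(w)=(w,0,w,0,\dots,w,0).
$$
Change only the law of $X$. With probability $1-1/N$, set $X=x(\Theta)$ for a uniform $\Theta\in\mathbb F_2^n$. Otherwise draw $X$ uniformly. The reachable histories are unchanged, Lemma 4 gives $R_t\le1$, and
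$$
n\le H(H_T)\le n+4km+3.
$$

Fix a zero-distortion realization, and work first under the component $X=x(\Theta)$. For odd $s$, let $\mathcal K_s$ be the set of $w$ for which $x(w)$ and $x(\Theta)$ produce the same state $C_{s+1}$ under the realized queries $Q_{1:s}$. Since $O_{s+1}=(Q_s,0)$,
$$
H(C_{s+1}\mid O_{s+1})\ge H(C_{s+1}\mid Q_{1:s})=n-\mathbb E\log|\mathcal K_s|. \tag{15}
$$

*A large cell realizes all later parities.* Let $j$ be the first odd index with $|\mathcal K_j|\ge2^k$, if there is one. Condition on its value and on $(\Theta,Q_{1:j})$. The queries $Q_{j+1:m}$ remain independent and uniform. Consider the map
$$
\psi(w)=\big(\langle Q_s,x(w)_{1:j}\rangle\big)_{j<s\le m},\qquad w\in\mathcal K_j.
$$
For a nontrivial character $\chi_U$, choose $s\in U$ and condition on the queries other than $Q_s$. Lemma 3 shows that the average of $\chi_U(\psi(w))$ over $w\in\mathcal K_j$ has expected absolute value at most $\epsilon$. If $\psi$ misses a value, Fourier inversion shows that these absolute values sum to at least one. By Markov's inequality and (7), $\psi$ is onto $\mathbb F_2^{m-j}$ except with probability at most $1/N$.

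*Later cells are singletons.* Suppose that $\psi$ is onto and that $\mathcal K_i$ contains some $w''\ne\Theta$ for an odd $i>j$. For $w'\in\mathcal K_j$, consider the data strings
$$
x'=\big(x(w')_{1:j},\ x(\Theta)_{j+1:i},\ 0,\dots,0\big),\qquad x''=\big(x(w'')_{1:i},\ 0,\dots,0\big).
$$
Both have positive probability in the task. Blocks $j+1$ and $i+1$ are zero. Under the realized early queries, $x'$ therefore produces the same state as $x(\Theta)$ at step $j+1$, and hence at step $i+1$. So does $x''$ at step $i+1$. All later blocks are zero in both strings, so their states also agree at step $m+1$.

Because $\psi$ is onto, we can choose $w'$ so that $Y_s(x')\ne Y_s(x'')$ for all $s\ge i$. The late terms vanish at these indices.

For $s<i$, the strings $x'_{s+1:m}$ and $x''_{s+1:m}$ differ in block $i$. A nonzero polynomial of degree below $N<2^k$ has a non-root in $\mathbb F_{2^k}$. So $Q'_s$ can be chosen to give the difference of these strings either parity. Choose it so that $Y_s(x')\ne Y_s(x'')$.

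Now $Y(x')=Y(x'')+\mathbf 1$. Pairing the two strings with opposite values of $B$ gives two reachable histories with the same state at step $m+1$ and the same final observation. The expert's final actions on them differ, which contradicts zero distortion. Thus $\mathcal K_i=\{\Theta\}$ for all odd $i>j$ whenever $\psi$ is onto.

*The rates.* Outside an event of probability at most $1/N$, we have shown that $\sum_{s\text{ odd}}\log|\mathcal K_s|\le n+rk$. The sum is always at most $N$, so its expectation is at most $n+rk+1$. By (15), some step has rate at least $n-k-(n+1)/r$ under the component $X=x(\Theta)$.

Conditioning on the mixture component cannot increase entropy. The rate at that step in the task itself is therefore at least
$$
\Big(1-\frac1N\Big)\Big(n-k-\frac{n+1}r\Big).
$$
Fix an integer $r>1/\eta$ and let $n\to\infty$. Then $k=o(n)$ and $H(H_T)=(1+o(1))n$, while the excess over $R_t$ is at least $(1-1/r-o(1))n$. Every sufficiently large $n$ gives the required task. ∎
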